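# A Short Proof of Superlinear Convergence for Partial-Quasi-Newton Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Liu, Bi, Luo and Lui introduced partial-quasi-Newton (PQN) methods for strongly-convex-strongly-concave minimax problems and gave explicit local superlinear rates for four variants. We give a short, self-contained proof of their theorem. One supermartingale covers all four variants from the first iteration, so no second neighborhood, restart or union bound is needed. The conclusions are also stronger: the superlinear estimate holds in a dimension-free neighborhood, and random directions attain the greedy rate. The original argument tacitly takes the strong convexity parameter to be at most one. We show that the printed statement is false when this parameter is large, and give its correctly scaled form.

## CCS CONCEPTS

• **Mathematics of computing → Mathematical optimization**.

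## KEYWORDS

Minimax Optimization, Quasi-Newton, Schur Complement, Supermartingale

## 1 INTRODUCTION

Consider the saddle point problem

$$\min_{x\in\mathbb R^{n_x}}\max_{y\in\mathbb R^{n_y}} f(x,y), \tag{1}$$

with a smooth, strongly-convex-strongly-concave (SCSC) objective. When $n_x\gg n_y$, as in AUC maximization, only the Hessian block $\nabla^2_{xx}f$ is expensive. The PQN methods of Liu et al. [4] estimate this block by a greedy or random quasi-Newton update and evaluate the other blocks exactly.

The main result of [4] is a superlinear estimate (Theorem 4.6 there) for a weighted gradient norm $\gamma_k$. Together with a linear estimate (Theorem 4.5), it yields the two-period bound (Corollary 4.7)

$$\gamma_{k_0+k}\le q^{k(k-1)/2}\,2^{-k}\Big(1-\frac1{4\kappa}\Big)^{k_0}\gamma_0\qquad(k\ge0). \tag{2}$$

Here $\kappa$ is the condition number, and Table 1 lists $q$ and $k_0$ in terms of $n=n_x+n_y$.

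The original proof uses two neighborhoods. Linear convergence carries the iterates from the larger one to the smaller one, whose radius depends on $n$. The analysis restarts there, with separate inductions for the Broyden and SR1 updates. These inductions are sketched, and their recursions and the high-probability argument are imported from [3].

We prove all three statements by a shorter route.

- **One neighborhood.** The linear decrease of $\gamma_k$ pays for the drift of the Hessian. In the error term that remains, the dimension cancels. One inequality then holds from $k=0$ for both updates.
- **One supermartingale.** The bound in expectation, the high-probability bound and the deterministic greedy bound are all read off the same sequence.
- **No block inverse.** The variational formula for the Schur complement controls both the step and the change of norm. It replaces the Woodbury computations, two auxiliary Schur complements and a Lipschitz estimate in [4].

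Beyond elementary linear algebra and calculus, we use only Ville's inequality.

The constants in [4] presuppose that the strong convexity parameter satisfies $\mu\le1$, although this is not stated. We adopt the same normalization. Appendix C shows that the printed statements fail for large $\mu$ and proves the scaled version for every $\mu>1$.

**Table 1: Parameters in (2). For random directions the bound holds with probability at least $1-\delta$. Our bound also has $1-1/(2\kappa)$ in place of $1-1/(4\kappa)$.**

| Variant | $q$ in [4] | $k_0$ in [4] | $q$ here | $k_0$ here |
|---|---|---|---|---|
| Random Broyden | $1-\frac1{n\kappa+1}$ | $O(n\kappa\ln\frac{n\kappa}\delta)$ | $1-\frac1{n\kappa}$ | $\lceil n\kappa\ln\frac{4n\kappa}\delta\rceil$ |
| Greedy Broyden | $1-\frac1{n\kappa}$ | $O(n\kappa\ln(n\kappa))$ | $1-\frac1{n\kappa}$ | $\lceil n\kappa\ln(4n\kappa)\rceil$ |
| Random SR1 | $1-\frac1{n+1}$ | $O((n+\kappa)\ln\frac{n\kappa}\delta)$ | $1-\frac1n$ | $\lceil n\ln\frac{4n\kappa}\delta\rceil$ |
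| Greedy SR1 | $1-\frac1n$ | $O((n+\kappa)\ln(n\kappa))$ | $1-\frac1n$ | $\lceil n\ln(4n\kappa)\rceil$ |

*Paper Organization.* Section 2 fixes the setting. Section 3 recalls the updates and credits earlier ideas. Section 4 contains the algorithm and its analysis, and Section 5 concludes. Two proofs and the treatment of scaling appear in the appendices.

## 2 NOTATION AND PRELIMINARIES

The symbol $\|\cdot\|$ denotes the Euclidean norm and its operator norm. Let $z=[x;y]\in\mathbb R^n$ with $n_x,n_y\ge1$. Write $g=[g_x;g_y]$ for the gradient of $f$ and $H$ for its Hessian, and put

$$A=H_{xx},\qquad P=H_{xx}-H_{xy}H_{yy}^{-1}H_{yx}.$$

A subscript $k$ on these quantities means evaluation at the iterate $z_k$.

**Assumption 2.1.** The function $f$ is twice differentiable, $g$ is $L$-Lipschitz and $H$ is $L_2$-Lipschitz, where $L,L_2>0$.

**Assumption 2.2.** For some $\mu>0$, we have $H_{xx}\succeq\mu I$ and $H_{yy}\preceq-\mu I$ everywhere.

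Thus $\mu I\preceq A\preceq LI$ and $A\preceq P$. Set $\kappa=L/\mu$ and $\kappa_2=L_2/\mu$. **Outside Appendix C, $f$ is scaled so that $\mu\le1$.** As in [4], progress is measured by

$$\gamma_k=\|P_k^{-1/2}g_{x,k}\|+\frac2{\sqrt\mu}\|g_{y,k}\|. \tag{3}$$

A quotient $0/0$ is read as $0$.

Ville's inequality [10] states that a nonnegative supermartingale $(X_k)$ satisfies $\Pr(\sup_kX_k\ge a)\le\mathbb E[X_0]/a$ for every $a>0$.

## 3 RELATED WORK

### 3.1 Quasi-Newton Methods for Minimization

It is convenient to write the Broyden family in terms of the approximation error.

**Definition 3.1.** Let $G\succeq A\succ0$, $u\ne0$ and $\tau\in[0,1]$. Put $R=G-A$ and $\Pi=I-uu^\top A/(u^\top Au)$. If $Ru\ne0$, define

$$\mathrm{Broyd}_\tau(G,A,u)=A+(1-\tau)\Big(R-\frac{Ruu^\top R}{u^\top Ru}\Big)+\tau\,\Pi^\top R\Pi. \tag{4}$$

If $Ru=0$, the update returns $G$.

Expanding $\Pi^\top R\Pi$ gives the formula in [4, Definition 3.1]. That definition returns $A$ when $Ru=0$, and our proofs hold for either convention. The case $\tau=0$ is the SR1 update.

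The greedy rules choose among the coordinate vectors:

$$u\in\mathop{\arg\max}_{e_i}\ \frac{e_i^\top Ge_i}{e_i^\top Ae_i}\qquad(\tau>0), \tag{5}$$

$$u\in\mathop{\arg\max}_{e_i}\ \frac{\|Re_i\|^2}{e_i^\top Re_i}\qquad(\tau=0). \tag{6}$$

The random rule draws, independently of the past,

$$u\sim\mathcal N(0,I)\quad\text{or}\quad u\text{ uniform on the unit sphere}. \tag{7}$$

Rodomanov and Nesterov [9] analyzed the greedy Broyden update. Lin, Ye and Zhang [3] treated random directions and found the faster SR1 rate. Lemma 4.2 below is due to these authors, and we include its proof. The induction in Theorem 4.3 follows [9].

Adding a multiple of the gradient norm to a trace error also goes back to [9]. The resulting superlinear estimates require a neighborhood that shrinks with the dimension; see [3, Lemma 10], [5, Theorem 4.3] and [7, Theorem 17]. A common form of the trace recursion for several updates appears in [7, Lemma 10].

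The closest precedent for our weighting of the potential is due to Kumada, Marumo and Takeda [2, Section 6.3]. They use linear convergence to absorb Hessian drift in a BFGS method based on extreme eigenpairs. We combine this device with the trace contraction and observe that the remaining coefficient is dimension-free. Applying Ville's inequality to a randomized optimization method is standard; see, for example, [8, Appendix E].

### 3.2 Quasi-Newton Methods for SCSC Problems

Liu and Luo [6] approximate the squared Hessian, so their rates involve $\kappa^2$. PQN [4] reduces this to $\kappa$. Xiao et al. [11] later used partial Hessian approximation in a distributed method with a linear-quadratic rate.

Our Lemma 4.1 sharpens [4, Lemma 4.3] and retains its splitting of the new gradient into an approximation error and a Taylor remainder. The variational formula used in our proof is classical [1, Appendix A.5.5].

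## 4 PARTIAL-QUASI-NEWTON METHODS

### 4.1 Algorithms

The following is Algorithm 2 of [4] with the parameters of its convergence theorems. Our $G_k$ is called $\mathbf G_{\mathbf{xx},k}$ there.

**Algorithm 1 (PQN).** Start from $z_0$, with $G_0=LI$ and $M=L_2/\mu^{3/2}$. For $k=0,1,\dots$:

1. Set $z_{k+1}=z_k+s_k$, where $s_k=[s_{x,k};s_{y,k}]$ solves
$$\begin{bmatrix}G_k&H_{xy,k}\\H_{yx,k}&H_{yy,k}\end{bmatrix}s_k=-g_k. \tag{8}$$
2. Set $r_k=\|P_k^{1/2}s_{x,k}\|+\|s_{y,k}\|$ and $\tilde G_k=(1+Mr_k)G_k$.
3. Choose $u_k$ for the pair $(\tilde G_k,A_{k+1})$ by the greedy or the random rule.
4. Set $G_{k+1}=\mathrm{Broyd}_{\tau_k}(\tilde G_k,A_{k+1},u_k)$.

*Broyden PQN* uses $\tau_k\in(0,1]$, which may depend on $u_k$, as it does for BFGS. *SR1 PQN* uses $\tau_k=0$.

### 4.2 Convergence Analysis

To treat the two updates together, define

$$(W,N)=\begin{cases}(A,\ n\kappa)&\text{for Broyden PQN},\\(\mu I,\ n)&\text{for SR1 PQN},\end{cases}\qquad q=1-\frac1N. \tag{9}$$

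In both cases $\mu I\preceq W\preceq A$ and $N\ge n\ge2$. We also write

$$R_k=G_k-A_k,\qquad \rho_k=\frac{2\kappa_2}\mu\gamma_k,\qquad S_k=\sum_{i<k}\rho_i.$$

The first lemma describes one step of the iterates.

**Lemma 4.1.** *Suppose $A_k\preceq G_k\preceq\eta A_k$ and $\rho_k\le1/3$. Then (8) has a unique solution, and*

$$\kappa_2\|s_k\|\le Mr_k\le\rho_k, \tag{10}$$

$$\gamma_{k+1}\le\Big(1-\frac1\eta+3\rho_k\Big)\gamma_k. \tag{11}$$

*Proof.* See Appendix A. □

The second describes one update of the estimator.

**Lemma 4.2** ([3, 9])**.** *Let $\mu I\preceq A\preceq LI$, $A\preceq G\preceq\eta A$ and $G_+=\mathrm{Broyd}_\tau(G,A,u)$. Then $A\preceq G_+\preceq\eta A$. If $u$ is greedy or random, then also*

$$\mathbb E\operatorname{tr}\big(W^{-1}(G_+-A)\big)\le q\operatorname{tr}\big(W^{-1}(G-A)\big),$$

*with no expectation needed in the greedy case.*

*Proof.* Let $R=G-A$ and $R_+=G_+-A$. If $Ru\neq0$, the matrix in parentheses in (4) has the quadratic form $v\mapsto\min_t(v-tu)^\top R(v-tu)$. Since $\Pi v$ has the form $v-tu$, that matrix lies between $0$ and $\Pi^\top R\Pi$. As $\Pi$ is an $A$-orthogonal projection,

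$$0\preceq R_+\preceq\Pi^\top R\Pi\preceq(\eta-1)\Pi^\top A\Pi\preceq(\eta-1)A. \tag{12}$$

If $Ru=0$, then $\Pi^\top R\Pi=R$ and (12) still holds. This proves the first claim.

Next, $\operatorname{tr}(W^{-1}(R-R_+))\ge d(u)$, where

$$d(u)=\frac{u^\top Ru}{u^\top Au}\ge\frac{u^\top Ru}{L\|u\|^2}\ \ \text{(Broyden)},\qquad d(u)=\frac{\|Ru\|^2}{\mu\,u^\top Ru}\ge\frac{u^\top Ru}{\mu\|u\|^2}\ \ \text{(SR1)}.$$

For Broyden, use (12) and $\Pi A^{-1}\Pi^\top=A^{-1}-uu^\top/(u^\top Au)$. For SR1, use (4) and Cauchy–Schwarz.

The quotient $u^\top Ru/\|u\|^2$ has mean $\operatorname{tr}(R)/n_x$, both under (7) and over the coordinate vectors. The greedy rules maximize $d$ over those vectors. In every case, therefore,

$$\mathbb E\,d(u)\ge\frac{\operatorname{tr}R}{N\mu}\ge\frac{\operatorname{tr}(W^{-1}R)}N.\qquad\square$$

Linear convergence does not depend on the choice of directions.

**Theorem 4.3.** *Under Assumptions 2.1 and 2.2, let $\gamma_0\le\mu/(36\kappa\kappa_2)$. For any $u_k\neq0$ and $\tau_k\in[0,1]$, Algorithm 1 is well defined, and*

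$$\gamma_{k+1}\le\Big(1-\frac1{2\kappa}\Big)\gamma_k\qquad(k\ge0).$$

*In particular, $S_k\le2\kappa\rho_0$.*

*Proof.* The hypothesis says $\rho_0\le1/(18\kappa)$. We prove the contraction by induction, together with

$$A_k\preceq G_k\preceq\kappa e^{2S_k}A_k, \tag{13}$$

which holds at $k=0$.

Assume (13) at $k$ and the contraction at all earlier steps. Then $\rho_k\le\rho_0$ and $S_k\le2\kappa\rho_0\le1/9$. So Lemma 4.1 applies with $\eta=3\kappa/2$, and the factor in (11) is at most $1-\frac2{3\kappa}+\frac1{6\kappa}=1-\frac1{2\kappa}$.

By (10),

$$\|A_{k+1}-A_k\|\le L_2\|s_k\|\le\mu Mr_k\le\mu\rho_k. \tag{14}$$

Hence each of $A_k$ and $A_{k+1}$ is at most $1+Mr_k$ times the other, and

$$A_{k+1}\preceq\tilde G_k\preceq(1+\rho_k)^2\kappa e^{2S_k}A_{k+1}\preceq\kappa e^{2S_{k+1}}A_{k+1}.$$

Lemma 4.2 now gives (13) at $k+1$. □

The main theorem rests on the potential $\operatorname{tr}(W_k^{-1}R_k)+4n\kappa^2\rho_k$. It bounds $\gamma_{k+1}/\gamma_k$, and it contracts in expectation by $q$, up to factors whose product is less than two.

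**Theorem 4.4.** *Under Assumptions 2.1 and 2.2, let $\gamma_0\le\mu/(60\kappa^3\kappa_2)$. Then all four variants of Algorithm 1 satisfy*

$$\mathbb E\Big[\frac{\gamma_{k+1}}{\gamma_k}\Big]\le2n\kappa\,q^k\qquad(k\ge0). \tag{15}$$

*For each $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\gamma_{k+1}\le\frac{2n\kappa}\delta\,q^k\gamma_k\qquad\text{for all }k\ge0. \tag{16}$$

*For the greedy variants, (16) always holds with $\delta=1$.*

*Proof.* See Appendix B. □

**Corollary 4.5.** *In the setting of Theorem 4.4, let $k_0\ge N\ln(4n\kappa/\delta)$ be an integer. With probability at least $1-\delta$,*

$$\gamma_{k_0+k}\le q^{k(k-1)/2}\,2^{-k}\Big(1-\frac1{2\kappa}\Big)^{k_0}\gamma_0\qquad\text{for all }k\ge0.$$

*For the greedy variants, the bound always holds with $\delta=1$.*

*Proof.* Since $q^{k_0}\le\delta/(4n\kappa)$, inequality (16) gives $\gamma_{k_0+j+1}\le\frac12q^j\gamma_{k_0+j}$. Apply this for $j=0,\dots,k-1$ and bound $\gamma_{k_0}$ by Theorem 4.3. □

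*Remark 4.6.* These results contain those of [4]. Theorem 4.5 and Corollary 4.7 there assume $\gamma_0\le\mu/(216\kappa^3\kappa_2)$. They assert $\gamma_k\le(1-1/(4\kappa))^k\gamma_0$ and (2), which follow from our Theorem 4.3 and Corollary 4.5. Theorem 4.6 there assumes

$$\gamma_0\le\frac{\ln2}{24}\cdot\frac{\mu}{\kappa\kappa_2(1+\max\{2n\kappa,18\kappa^2\})},$$

a radius smaller than $\mu/(432\kappa^3\kappa_2)$. It asserts (15) for Broyden PQN, and (15) with the larger constant $2n\kappa^2$ for SR1 PQN.

## 5 CONCLUSION

The local theory of PQN follows from an estimate for the step, an estimate for the update and one supermartingale. The neighborhood that [4] uses for linear convergence already supports the superlinear estimate from the first iteration. As a consequence, the first period of SR1 PQN depends only logarithmically on $\kappa$.

## A THE PROOF OF LEMMA 4.1

*Proof.* Drop the index $k$ and write $+$ for $k+1$. Let $E=[I;\,-H_{yy}^{-1}H_{yx}]\in\mathbb R^{n\times n_x}$, so that $E^\top H=[P\ \ 0]$. For every $v$,

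$$v^\top Pv=\max_w\,[v;w]^\top H[v;w]=(Ev)^\top H(Ev)\ge\mu\|Ev\|^2. \tag{17}$$

Indeed, the concave quadratic in $w$ is stationary at $[v;w]=Ev$, and its value there is $v^\top Av-w^\top H_{yy}w$. In particular, $\|EP^{-1/2}\|\le1/\sqrt\mu$.

**The step.** Equation (8) reads $Hs+[Rs_x;0]=-g$. Multiplying by $E^\top$ and retaining the second block row gives the equivalent, uniquely solvable system

$$(P+R)s_x=-E^\top g,\qquad s=Es_x-[0;H_{yy}^{-1}g_y]. \tag{18}$$

Put $h=P^{-1/2}E^\top g$ and $K=P^{-1/2}RP^{-1/2}$. Since $E^\top g=g_x+E^\top[0;g_y]$,

$$\|h\|\le\|P^{-1/2}g_x\|+\frac{\|g_y\|}{\sqrt\mu}=\gamma-\frac{\|g_y\|}{\sqrt\mu}.$$

The eigenvalues of $K$ lie in $[0,\eta-1]$ because $A\preceq P$, and (18) gives $P^{1/2}s_x=-(I+K)^{-1}h$. Hence

$$\begin{aligned}
\|P^{1/2}s_x\|&\le\|h\|\le\gamma,\\
\|P^{-1/2}Rs_x\|&=\|K(I+K)^{-1}h\|\le(1-1/\eta)\gamma,\\
\|s\|&\le\|h\|/\sqrt\mu+\|g_y\|/\mu\le\gamma/\sqrt\mu.
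\end{aligned} \tag{19}$$

As $P\succeq\mu I$ and $\mu\le1$, we obtain $\sqrt\mu\|s\|\le r\le2\gamma/\sqrt\mu$. Multiplying by $M=\kappa_2/\sqrt\mu$ proves (10).

**The new norm.** By (10), $\|H_+-H\|\le\mu\rho$. Test the maximum for $P_+$ in (17) at the old maximizer $Ev$:

$$v^\top P_+v\ge(Ev)^\top H_+(Ev)\ge v^\top Pv-\mu\rho\|Ev\|^2\ge(1-\rho)\,v^\top Pv.$$

Since $\rho\le1/3$, it follows that $P_+^{-1}\preceq(1+\rho)^2P^{-1}$.

**The new gradient.** Taylor's formula gives $g_+=g+Hs+\xi=-[Rs_x;0]+\xi$, where $\|\xi\|\le\frac12L_2\|s\|^2\le\frac12\sqrt\mu\,\rho\gamma$ by (10) and (19). Therefore

$$\gamma_+\le(1+\rho)\Big(\|P^{-1/2}Rs_x\|+\frac{3\|\xi\|}{\sqrt\mu}\Big)\le(1+\rho)\Big(1-\frac1\eta+\frac{3\rho}2\Big)\gamma\le\Big(1-\frac1\eta+3\rho\Big)\gamma.\qquad\square$$

## B THE PROOF OF THEOREM 4.4

*Proof.* The hypothesis says $\rho_0\le1/(30\kappa^3)$, so Theorem 4.3 applies along every run. Define

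$$\sigma_k=\operatorname{tr}(W_k^{-1}R_k),\qquad c=4n\kappa^2,\qquad\theta_k=\sigma_k+c\rho_k.$$

Since $0\preceq R_k\preceq\sigma_kW_k\preceq\sigma_kA_k$, Lemma 4.1 with $\eta=1+\sigma_k$ gives

$$\gamma_{k+1}\le(\sigma_k+3\rho_k)\gamma_k\le\theta_k\gamma_k. \tag{20}$$

Let $\mathbb E_k$ denote expectation given the history before $u_k$ is chosen. This history determines $z_{k+1}$, $\rho_{k+1}$ and $\tilde G_k$. By (14),

$$0\preceq\tilde G_k-A_{k+1}\preceq(1+\rho_k)R_k+\rho_kA_k+(A_k-A_{k+1})\preceq(1+\rho_k)R_k+2L\rho_kI.$$

Also $W_{k+1}^{-1}\preceq(1+\rho_k)W_k^{-1}$ by (14), and $\operatorname{tr}W_{k+1}^{-1}\le n/\mu$. So Lemma 4.2 yields

$$\mathbb E_k\sigma_{k+1}\le q\big((1+\rho_k)^2\sigma_k+2n\kappa\rho_k\big). \tag{21}$$

Theorem 4.3 says precisely that $2n\kappa\rho_k\le c(\rho_k-\rho_{k+1})$. Substitute this into (21) and add $c\rho_{k+1}$:

$$\mathbb E_k\theta_{k+1}\le q(1+\rho_k)^2\theta_k+(1-q)c\,\rho_{k+1}.$$

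The dimension now cancels, because $(1-q)c=c/N\le4\kappa^2$. Moreover, $\rho_{k+1}\le\rho_k\theta_k$ by (20), and $q\ge1/2$. Hence

$$\mathbb E_k\theta_{k+1}\le q\big((1+\rho_k)^2+8\kappa^2\rho_k\big)\theta_k\le q\,e^{10\kappa^2\rho_k}\theta_k.$$

Thus $X_k=q^{-k}e^{-10\kappa^2S_k}\theta_k$ is a nonnegative supermartingale. Since $R_0\preceq(L-\mu)I$, it starts at

$$X_0\le n(\kappa-1)+c\rho_0\le n\kappa.$$

Finally, $10\kappa^2S_k\le20\kappa^3\rho_0\le2/3<\ln2$, so (20) gives

$$\frac{\gamma_{k+1}}{\gamma_k}\le2q^kX_k.$$

Taking expectations proves (15), and Ville's inequality with $a=n\kappa/\delta$ proves (16). For greedy directions no expectation is involved, so $X_k\le X_0$ and (16) holds with $\delta=1$. □

## C THE CASE $\mu>1$

**The printed statements need a bound on $\mu$.** Inequality (15) of [4] uses $\sqrt\mu\|s_k\|\le r_k$. For a nonzero step in $y$ alone, this requires $\mu\le1$. To see that the conclusions themselves can fail, take

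$$f(x,y)=\mu\Big(\frac{x^2}2-y^2+\cos y\Big),\qquad z_0=(0,\pi).$$

Assumptions 2.1 and 2.2 hold with $\kappa=3$ and $\kappa_2=1$. Every PQN variant keeps $x_k=0$ and performs

$$y_{k+1}=y_k-\frac{2y_k+\sin y_k}{2+\cos y_k}.$$

Hence $y_k=(-1)^k\pi$ and $\gamma_k=4\pi\sqrt\mu$ for all $k$. The radii quoted from [4] in Remark 4.6 are constant multiples of $\mu$. For large $\mu$ the initial conditions therefore hold, yet $\gamma_k$ never decreases.

**The scaled statement.** For any $\mu>1$, apply Section 4 to $f/\mu$. This leaves $\kappa$ and $\kappa_2$ unchanged and divides the measure (3) by $\sqrt\mu$. In terms of $f$, the only change to Algorithm 1 is

$$r_k=\|P_k^{1/2}s_{x,k}\|+\sqrt\mu\,\|s_{y,k}\|.$$

Theorems 4.3 and 4.4 and Corollary 4.5 then hold with $\sqrt\mu$ in place of $\mu$ in their initial conditions. The example shows that the order $\sqrt\mu$ cannot be improved.

With the original $r_k$, the same bounds hold provided the updates are always defined, that is, $\tilde G_k\succeq A_{k+1}$ as Definition 3.1 requires. To see this, redefine $\rho_k=2M\gamma_k$. By (19), both $\kappa_2\|s_k\|$ and $Mr_k$ are at most $\rho_k$. The comparison $\kappa_2\|s_k\|\le Mr_k$ was needed only to ensure $\tilde G_k\succeq A_{k+1}$, so the rest of the proof is unchanged.
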